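# Few Components Suffice: Learning Optimal Randomised Classifiers for Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learner facing strategic Agents can lower its risk by committing to a mixture of classifiers. The best mixture may have arbitrarily many components, and its risk is not convex in the weights. We show that every mixture of linear classifiers or bounded-size decision trees is matched, to accuracy $\alpha$, by a uniform mixture of $\mathrm{poly}(1/\alpha)$ of its components. This number depends on neither the dimension nor the number of available classifiers. The result holds for arbitrary labels and every smooth, strongly convex cost, provided the features contain some Gaussian noise. For the squared Euclidean cost, it yields polynomial-time approximation schemes for learning the optimal mixture over a finite pool, over all bounded-size decision trees and, with Gaussian features, over all linear classifiers. We also show that neither the noise nor the strong convexity can be dropped. Under the randomised Exponential Time Hypothesis, the exponent of the running time for pools must grow polynomially in $1/\alpha$.

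## 1 Introduction

A lender that publishes its scoring rule should expect applicants to adjust their features in order to pass it. Strategic Classification models this as a game in which a *Learner* discloses a classifier and *Agents* pay a cost to obtain a positive classification (Hardt et al., 2016).

Geary and Gouk (2025) let the Learner disclose a distribution over a hypothesis class and draw a new classifier for each prediction. They characterise when a uniform mixture of two classifiers beats every deterministic one, and find little further gain from larger uniform mixtures in their experiments. They leave open whether non-uniform mixtures behave differently, and identify the design of efficient learners as the main open problem.

These questions are linked, since the Learner can search over small mixtures. The natural way to make a mixture small is to sample from it, but there are two obstacles. Agents see the sampled components and can search a high-dimensional space for the largest sampling error. Moreover, a nearly indifferent Agent may react to a tiny error by making a completely different move. We show that noise in the features overcomes both obstacles, at a rate that is independent of the dimension.

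We make the following contributions:

- We prove that sampling $k$ components from any mixture changes the Agents' acceptance probabilities by $O(k^{-1/24})$ on average, in every dimension (Theorem 1).
- We show that no fixed number of components is enough in general, whatever their weights. The loss can be of order $1/k$ under our assumptions, and can approach $1/2$ as the noise vanishes (Proposition 1).
- We give learners that come within $\alpha$ of the best of *all* mixtures, in polynomial time for each fixed $\alpha$ (Theorem 2). For finite pools, the costs may be private and unknown (Corollary 2).
- We prove a conditional lower bound of the same form as the running time for pools, which rules out a fully polynomial scheme (Theorem 3).

## 2 Related Work

**Strategic Classification** Most learning guarantees concern deterministic classifiers. Hardt et al. (2016) treat separable costs, and Sundaram et al. (2023) study the statistical and computational complexity of linear classifiers. Filmus et al. (2026) bound the sample complexity of classes defined by formulas with finitely many real parameters. We use quantifier elimination as they do, but can do so only after the number of components has been bounded.

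**Randomised Classifiers** Braverman and Garg (2020) analyse randomisation with one feature. Sundaram et al. (2023) and Geary and Gouk (2025) show that it can help in higher dimensions. Ahmadi et al. (2023) and Hutton et al. (2026) study online learning on manipulation graphs, where the benchmark is deterministic. Meunier et al. (2021) optimise mixtures over a finite pool against an adversary. Their game is zero-sum and their objective is convex, whereas optimal commitment in general Bayesian games is NP-hard (Conitzer and Sandholm, 2006). We know of no earlier dimension-free bound on the number of components in the strategic setting, nor of an earlier approximation scheme for the optimal mixture over these classes.

**Sparse Strategies** Sparsification by sampling goes back to Althöfer (1994) and Lipton and Young (1994). Their bounds grow with the logarithm of the number of opposing actions. For infinite games this can be replaced by a VC dimension (see Moran and Yehudayoff, 2016), which here grows with the number of features. These arguments control the Agents' utility, but not the Learner's risk. Our noise model is that of Spielman and Teng (2004). Our treatment of ties is related to the isolation arguments of Beier and Vöcking (2006) and the stability of convex gradients in Chazal et al. (2010). Our learner for linear classifiers adapts the dimension reduction of Diakonikolas et al. (2021), which Tikhonov and Vasilyan (2026) extended to functions of several halfspaces.

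## 3 Strategic Classification with Smooth Populations

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{-1,1\}$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for orthogonal projection onto $V$, and $C$ for a universal constant that may change from line to line.

A classifier has *size* $s$ if it can be written as
$$
f(z)=\phi\big(\mathbf 1[w_1\cdot z\ge b_1],\dots,\mathbf 1[w_s\cdot z\ge b_s]\big),\qquad \phi:\{0,1\}^s\to\{-1,1\}.
$$
We call the indicators its *tests* and the $w_i$ its *normals*. It is *axis-aligned* if each normal is a signed coordinate vector. Linear classifiers have size one, and decision trees with at most $s$ splits have size $s$. Throughout, $\mathcal F$ is a family of classifiers of size $s$, and a mixture $Q\in\mathcal P(\mathcal F)$ is a Borel distribution over their parameters.

An Agent at $x$ chooses $z$ to maximise $\mathbb E_{f\sim Q}f(z)-c(x,z)$. Write $p_Q(z)=P_{f\sim Q}(f(z)=1)$ and $c(x,z)=2\psi(z-x)$. After an affine rescaling, the Agent's optimal utility is
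$$
u_Q(x)=\sup_v\ \big[p_Q(x+v)-\psi(v)\big].
$$
The supremum need not be attained, so we define the acceptance probability after gaming as
$$
a_Q(x)=\lim_{\delta\downarrow0}\ \inf\{p_Q(x+v):p_Q(x+v)-\psi(v)>u_Q(x)-\delta\}.
$$
The strategic risk and its optimal value are
$$
R(Q)=P(y=1)-\mathbb E[y\,a_Q(x)],\qquad R^*=\inf_{Q\in\mathcal P(\mathcal F)}R(Q). \tag{1}
$$
A *$k$-mixture* is the uniform distribution on a list of $k$ members of $\mathcal F$, with repetitions allowed.

### 3.1 Costs and Noise

**Definition 1.** A cost $\psi$ is *$(\epsilon,L)$-regular* if it is differentiable, $\psi(0)=0$, $\nabla\psi(0)=0$, and for all $v,h$,
$$
\frac{\|h\|^2}{\epsilon^2}\le\psi(v+h)-\psi(v)-\nabla\psi(v)\cdot h\le\frac{L\|h\|^2}{\epsilon^2}. \tag{2}
$$

Agents with such a cost never gain by moving further than $\epsilon$. The *quadratic cost* $\psi(v)=\|v\|^2/\epsilon^2$, used by Geary and Gouk, is the case $L=1$.

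**Definition 2.** $\mathcal D$ is *$\sigma$-smooth* if $x$ is distributed as $\bar x+\sigma G$, where $\bar x$ is an arbitrary random vector and $G$ is an independent standard Gaussian vector.

Nothing is assumed about the labels. Under these two definitions, Lemma 1 shows that for almost every $x$, any best response is accepted with probability $a_Q(x)$. Equation 1 is therefore the usual strategic risk, under any tie-breaking rule.

Our bounds depend on the single parameter
$$
\kappa=sL\,(1+\epsilon/\sigma).
$$
Here $\epsilon$ bounds the total length of a move, while $\sigma$ is the noise in each coordinate.

## 4 When Few Components Suffice

Let $Q_k$ be the $k$-mixture formed by $k$ independent draws from $Q$. The draws are disclosed, and the Agents best respond to $Q_k$.

**Theorem 1.** *Let the cost be $(\epsilon,L)$-regular and let $\mathcal D$ be $\sigma$-smooth. For every dimension $d$, every $Q\in\mathcal P(\mathcal F)$ and every $k\ge1$,*
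$$
\mathbb E_{Q_k}\mathbb E_x\,|a_{Q_k}(x)-a_Q(x)|\le C\kappa^{4/3}k^{-1/24}.
$$

The proof is in Appendix A.

**Corollary 1.** *Under the same assumptions, let $\alpha\in(0,1)$ and $k=\lceil C\kappa^{32}\alpha^{-24}\rceil$. Then some $k$-mixture has risk at most $R^*+\alpha$.*

*Proof.* Take $Q$ with $R(Q)\le R^*+\alpha/2$. By Theorem 1 and Equation 1, $\mathbb E R(Q_k)\le R(Q)+\alpha/2$. ∎

### 4.1 Why Sampling Preserves Best Responses

The proof combines three mechanisms.

- **Locality** (Lemmas 2 and 3). In high dimension, $n$ tests can produce $2^n$ patterns of outcomes. On average, an Agent can reach only $\exp(\frac32(n\epsilon/\sigma)^{2/3})$ of them, however the tests are placed. This is too few to find a large sampling error.
- **Confinement** (Lemma 4). The normals of a small pilot sample span a subspace $V$. By Locality, moving orthogonally to $V$ barely changes $p_Q$, so the marginal cost of a best response lies close to $V$.
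- **Isolation** (Lemma 5). Within a subspace of bounded dimension, noise makes near-ties between distant moves rare.

The pilot sample is much smaller than $k$. This lets the sampling error of $Q_k$ be small enough to absorb the dependence of Isolation on $\dim V$.

### 4.2 Two Components Are Not Always Enough

Let $R_k^*$ be the infimum of the risk over mixtures with at most $k$ components and arbitrary weights.

**Proposition 1.** *Let $\mathcal F$ consist of the axis-aligned trees with at most two splits, and let $k\ge1$. Each of the following holds in a suitable dimension.*

1. *For the quadratic cost and any $\epsilon,\sigma>0$, some $\sigma$-smooth $\mathcal D$ has $R_k^*-R^*\ge C^{-1}\min\{1,\epsilon/(\sigma k)\}$.*
2. *For the quadratic cost and any $\gamma>0$, there are $\sigma>0$ and a $\sigma$-smooth $\mathcal D$ with $R^*\le2\gamma$ and $R_k^*\ge\frac12-\gamma$.*
3. *For the cost $\psi(v)=\|v\|$, some $1$-smooth $\mathcal D$ has $R_k^*-R^*\ge0.01$.*

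The proof is in Appendix B. Part 1 shows that polynomial dependence on $1/\alpha$ and $\epsilon/\sigma$ is necessary in Corollary 1. Parts 2 and 3 show that no dimension-free bound survives if we drop either the noise or the strong convexity.

## 5 Learning the Optimal Mixture

Corollary 1 lets us restrict strategic empirical risk minimisation (SERM; Levanon and Rosenfeld, 2021) to $k$-mixtures. For a set $\Phi$ of maps $\{0,1\}^s\to\{-1,1\}$, let $\mathcal F(\Phi)$ be the family of all classifiers with $\phi\in\Phi$. Linear classifiers need $|\Phi|=1$, and trees with at most $s$ splits need $|\Phi|=2^{O(s)}$.

In the next theorem, $\mathrm{poly}$ is a universal polynomial in $\kappa/\alpha$, and $d,N\ge2$. Running times are in the real-number model, with exact arithmetic and univariate root-finding.

**Theorem 2.** *Let the cost be quadratic and let $\mathcal D$ be $\sigma$-smooth, with $\epsilon$ and $\sigma$ known. In each case below, there is an algorithm that takes i.i.d. samples from $\mathcal D$ and, with probability at least $0.9$, returns a $k$-mixture $\hat Q$ over $\mathcal F$ with $k\le\mathrm{poly}$ and $R(\hat Q)\le R^*+\alpha$.*

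| | Family $\mathcal F$ | Features | Samples | Time |
|---|---|---|---|---|
| (i) | a pool of $N$ classifiers | $\sigma$-smooth | $\mathrm{poly}\cdot\log N$ | $N^{\mathrm{poly}}d^{O(1)}$ |
| (ii) | all axis-aligned members of $\mathcal F(\Phi)$ | $\sigma$-smooth | $\mathrm{poly}\cdot\log(\lvert\Phi\rvert d)$ | $(\lvert\Phi\rvert d)^{\mathrm{poly}}$ |
| (iii) | all of $\mathcal F(\Phi)$ | $\mathcal N(0,\sigma^2I)$ | $d^{\mathrm{poly}}\log(2\lvert\Phi\rvert)$ | $(\lvert\Phi\rvert d)^{\mathrm{poly}}$ |

The proof is in Appendix C. Case (i) has the cost and the type of hypothesis class used in Geary and Gouk's experiments. Case (iii) covers arbitrary mixtures of linear classifiers or oblique trees.

### 5.1 Unknown Costs

The sampling in Theorem 1 does not use the cost, so the same sample serves Agents with different costs.

**Corollary 2.** *Suppose each Agent has a private $(\epsilon,L)$-regular cost, and that the features are $\sigma$-smooth conditional on the cost. Let $\mathcal F$ be a pool of $N\ge2$ classifiers. A Learner that knows $\kappa$, and sees only whether its deployed predictions are correct, can find a mixture of risk at most $R^*+\alpha$ after $N^{\mathrm{poly}(\kappa/\alpha)}$ predictions, with probability at least $0.9$.*

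*Proof.* Apply Theorem 1 conditional on the cost and average. As in Corollary 1, some $k$-mixture with $k=\mathrm{poly}(\kappa/\alpha)$ has risk at most $R^*+\alpha/2$. Deploy each of the at most $N^k$ candidates on $Ck\alpha^{-2}\log N$ fresh Agents, and keep the one with the fewest errors. By Hoeffding's inequality and a union bound, all the risks are estimated to within $\alpha/4$ with probability at least $0.9$. ∎

### 5.2 The Exponent Must Grow

The randomised Exponential Time Hypothesis states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$. Here algorithms are randomised Turing machines, which read their samples to finite precision.

**Theorem 3.** *Assume this hypothesis. Consider case (i) of Theorem 2 with $\epsilon=\sigma=1$, $d=N+1$, and axis-aligned trees with two splits. For no computable function $h$ is there a learner that runs in time $h(\alpha)N^{o(\alpha^{-1/4})}$ and achieves risk at most $R^*+\alpha$ with probability $0.9$. This holds even if it may return any mixture over the pool.*

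The proof is in Appendix D.

## 6 Discussion

**When should we expect small mixtures to be enough?** Our bound depends on the size of each classifier, the conditioning of the cost, and the distance Agents can move relative to the noise. Adding features or enlarging the pool does not affect it. Large mixtures help in Proposition 1 because the Learner can tune a gaming cost so finely that a small change in acceptance probability decides whether an Agent moves. Noise limits the fraction of Agents for whom this can be done.

**Limitations.** The exponents are far too large to prescribe $k$ in practice. The true worst-case rate for the excess risk lies between $k^{-1}$ and $k^{-1/24}$, and we have not determined it. Our assumptions exclude exactly discrete features, and case (iii) of Theorem 2 requires Gaussian features. Theorem 3 does not apply to learners that go outside the pool. Finally, we assume that Agents maximise expected utility.

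## Broader Impact Statement

A short list of classifiers is easier to publish and audit than a continuous distribution. Theorem 1 controls changes in individual acceptance probabilities on average, so sampling also approximately preserves the acceptance rate of any fixed large group. It gives no such protection to very small groups, and it preserves any unfairness in the original mixture.

## 7 Conclusions

For smooth populations and regular costs, the benefit of randomising over linear classifiers or bounded-size trees can be obtained, to any fixed accuracy, with a number of components that is independent of the dimension. This gives polynomial-time approximation schemes for learning the optimal mixture. For finite pools, exhaustive search over small mixtures is conditionally optimal up to the polynomial in the exponent. Determining that polynomial remains open.

## References

- S. Ahmadi, A. Blum and K. Yang. Fundamental bounds on online strategic classification. *EC*, 2023.
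- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- M. Braverman and S. Garg. The role of randomness and noise in strategic classification. *FORC*, 2020.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Boundary measures for geometric inference. *Found. Comput. Math.*, 2010.
- J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.
- V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
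- R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
- J. Geary and H. Gouk. Strategic classification with randomised classifiers. arXiv:2502.01313, 2025.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
- C. Hutton, A. Melrod and H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
- A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- S. Levanon and N. Rosenfeld. Strategic classification made practical. *ICML*, 2021.
- R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.
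- L. Meunier, M. Scetbon, R. Pinot, J. Atif and Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
- R. Sundaram, A. Vullikanti, H. Xu and F. Yao. PAC-learning for strategic classification. *JMLR*, 2023.
- S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

## A Proof of Theorem 1

In all the appendices we rescale the features so that $\epsilon=1$, which leaves $\kappa$ unchanged. Then $\kappa=sL(1+1/\sigma)$ and $\psi(v)\ge\|v\|^2$. Let $B(x)$ be the closed unit ball around $x$, and define
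$$
e_{Q,Q'}(x)=\sup_{z\in B(x)}|p_Q(z)-p_{Q'}(z)|.
$$
Such suprema of jointly Borel functions are universally measurable, so their expectations are defined. A move with $\psi(v)>1$ is worse than staying still. Hence $0\le u_Q\le1$ and $|u_Q-u_{Q'}|\le e_{Q,Q'}$.

We first express acceptance probabilities through $u_Q$. We then establish the three mechanisms and combine them.

**Lemma 1.** *The function $u_Q$ is locally Lipschitz, so $g_Q=\nabla u_Q$ exists almost everywhere. Wherever it exists, all maximising sequences of moves converge to one point $v_Q$, and*
$$
g_Q=\nabla\psi(v_Q),\qquad a_Q=u_Q+\psi(v_Q),\qquad\|g_Q\|\le2\sqrt L,
$$
$$
u_Q(x+h)\ge u_Q(x)+g_Q(x)\cdot h-L\|h\|^2\quad\text{for all }h. \tag{3}
$$
*For any two mixtures, almost everywhere,*
$$
|a_Q-a_{Q'}|\le|u_Q-u_{Q'}|+\sqrt L\,\|g_Q-g_{Q'}\|. \tag{4}
$$

*Proof.* By Equation 2, each function $x\mapsto p_Q(z)-\psi(z-x)+L\|x\|^2$ is convex. Their supremum $u_Q(x)+L\|x\|^2$ is finite and convex, hence locally Lipschitz.

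Any maximising sequence $(v_j)$ at $x$ is bounded. Let $v$ be a limit point. An Agent at $x+h$ can also move to $x+v_j$, so
$$
u_Q(x+h)\ge p_Q(x+v_j)-\psi(v_j)+\nabla\psi(v_j)\cdot h-L\|h\|^2 .
$$
Passing to the limit gives Equation 3 with $\nabla\psi(v)$ in place of $g_Q(x)$. At a point of differentiability, this forces $\nabla\psi(v)=g_Q(x)$. Equation 2 implies $\|\nabla\psi(v)-\nabla\psi(v')\|\ge2\|v-v'\|$, so $v=v_Q$ is unique. Thus $p_Q(x+v_j)\to u_Q(x)+\psi(v_Q)$ along every maximising sequence, and this limit is $a_Q(x)$.

Next, $0\le\psi(v_Q-g_Q/(2L))\le\psi(v_Q)-\|g_Q\|^2/(4L)$. Since $\psi(v_Q)\le1$, we get $\|g_Q\|\le2\sqrt L$. By convexity,
$$
|\psi(v_Q)-\psi(v_{Q'})|\le2\sqrt L\,\|v_Q-v_{Q'}\|\le\sqrt L\,\|g_Q-g_{Q'}\|,
$$
which proves Equation 4. ∎

### A.1 Locality

**Lemma 2.** *Fix any $n$ tests, and let $N(x)$ be the number of outcome patterns they produce on $B(x)$. If $x$ is $\sigma$-smooth, then*
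$$
\mathbb E N(x)\le\exp\big(\tfrac32(n/\sigma)^{2/3}\big).
$$

*Proof.* Call a set $I$ of tests *shattered* if all $2^{|I|}$ of its patterns occur on $B(x)$. Pajor's lemma (1985) states that a family of binary vectors shatters at least as many sets of coordinates as it has members. So $N(x)$ is at most the number of shattered sets.

Suppose $I$ is shattered, and put $A(z)=(w_i\cdot z-b_i)_{i\in I}$. For any $\lambda\in\mathbb R^I$, some $z\in B(x)$ fails exactly the tests in $I$ with $\lambda_i>0$. At this point $\lambda\cdot A(z)\le0$, strictly if some $\lambda_i>0$. This has two consequences.

First, the compact convex set $A(B(x))$ cannot be strictly separated from $0$, so it contains $0$. Second, the normals in $I$ are linearly independent. Otherwise $\sum_i\lambda_iw_i=0$ for some $\lambda$ with a positive entry. Then $\lambda\cdot A$ would be constant, yet it takes both the value zero and a negative value.

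Now fix a set $I$ of $m$ tests with independent normals. It is shattered only if $x$ is within distance one of the flat $\{A=0\}$. This requires the projection of $x$ onto the span of the normals to lie in a fixed $m$-dimensional unit ball. That projection has density at most $(2\pi\sigma^2)^{-m/2}$, so
$$
P(I\text{ is shattered})\le\frac{\pi^{m/2}}{\Gamma(m/2+1)}(2\pi\sigma^2)^{-m/2}\le\frac{\sigma^{-m}}{\sqrt{m!}}.
$$
The last step uses $m!\le2^m\Gamma(m/2+1)^2$, a consequence of the duplication formula. Since $\binom nm\le n^m/m!$,
$$
\mathbb EN(x)\le\sum_{m\ge0}\frac{(n/\sigma)^m}{(m!)^{3/2}}\le\Bigg(\sum_{m\ge0}\frac{(n/\sigma)^{2m/3}}{m!}\Bigg)^{3/2}=\exp\big(\tfrac32(n/\sigma)^{2/3}\big).\qquad∎
$$

We will use the standard maximal inequality: for a finite set $S$ of vectors and a vector $\zeta$ of independent uniform signs,
$$
\mathbb E\max_{t\in S}|\zeta\cdot t|\le\max_{t\in S}\|t\|\sqrt{2\log(2|S|)}. \tag{5}
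$$

**Lemma 3.** *If $x$ is $\sigma$-smooth, then $\mathbb E_{Q_k}\mathbb E_x\,e_{Q,Q_k}(x)\le\delta_k$, where $\delta_k:=C(\kappa^2/k)^{1/3}$.*

*Proof.* We may assume $k\ge\kappa^2$. Let $f_1,\dots,f_k$ be the draws, and put
$$
T(x)=\{(\mathbf 1[f_i(z)=1])_{i\le k}:z\in B(x)\}.
$$
By symmetrisation for each fixed $x$, the quantity to be bounded is at most $\frac2k\mathbb E\max_{t\in T(x)}|\zeta\cdot t|$. We bound this for every fixed choice of $f_1,\dots,f_k$.

For $\eta\in(0,1]$, let $M_\eta(x)$ be the largest size of a subset of $T(x)$ whose members pairwise differ in at least $\eta k$ coordinates. We claim that
$$
\mathbb E_x\log M_\eta(x)\le C\kappa^2/\eta^2. \tag{6}
$$
We use random extraction, as in Dudley (1978). For an integer $\ell\ge1$, draw $\lceil2\ell/\eta\rceil\le3\ell/\eta$ indices uniformly from $\{1,\dots,k\}$, independently of each other and of $x$. If $M_\eta(x)\ge2^\ell$, choose $2^\ell$ separated vectors. The probability that some two of them agree on all the drawn indices is at most $\frac12 4^\ell e^{-2\ell}\le\frac12$. When no two agree, the tests of the drawn classifiers produce at least $2^\ell$ patterns on $B(x)$. Lemma 2 and $s/\sigma\le\kappa$ therefore give
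$$
2^{\ell-1}P(M_\eta(x)\ge2^\ell)\le\exp\big(\tfrac32(3\kappa\ell/\eta)^{2/3}\big).
$$
For $\ell\ge C\kappa^2/\eta^2$, the right side is at most $2^{\ell/2}$. Summing the resulting tail bounds proves Equation 6.

We now apply chaining. For $0\le j\le J$, put $\eta_j=2^{-j}$ and take a maximal $\eta_jk$-separated subset of $T(x)$ in Hamming distance. Let $t_j$ be its nearest member to $t$, and put $t_{-1}=0$. Then
$$
t=(t-t_J)+\sum_{j=0}^J(t_j-t_{j-1}).
$$
The first term has $\ell_1$ norm at most $\eta_Jk$. The $j$th increment has Euclidean norm at most $\sqrt{3\eta_jk}$, and takes at most $M_{\eta_j}(x)^2$ values as $t$ varies. Equations 5 and 6, with Jensen's inequality, give
$$
\frac1k\mathbb E\max_{t\in T(x)}|\zeta\cdot t|\le\eta_J+C\sum_{j=0}^J\sqrt{\frac{\eta_j}k}\,\frac\kappa{\eta_j}\le\eta_J+\frac{C\kappa}{\sqrt{k\eta_J}}.
$$
Choose $\eta_J$ within a factor of two of $(\kappa^2/k)^{1/3}$. ∎

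### A.2 Confinement

**Lemma 4.** *Suppose all normals of $Q'$ lie in a subspace $V$. Then for every mixture $Q$, almost everywhere,*
$$
\|\Pi_{V^\perp}g_Q\|^2\le8L\,e_{Q,Q'}.
$$

*Proof.* Take a maximising sequence $(v_j)$ for $Q$ at $x$ with $\psi(v_j)\le1$. Put $h_j=\Pi_{V^\perp}\nabla\psi(v_j)$ and $v_j'=v_j-h_j/(2L)$. By Equation 2,
$$
\psi(v_j')\le\psi(v_j)-\|h_j\|^2/(4L).
$$
In particular, both moves end in $B(x)$. They differ by a vector in $V^\perp$, so $p_{Q'}$ agrees at their endpoints. Hence $p_Q(x+v_j')\ge p_Q(x+v_j)-2e_{Q,Q'}(x)$, and
$$
u_Q(x)\ge p_Q(x+v_j)-\psi(v_j)-2e_{Q,Q'}(x)+\|h_j\|^2/(4L).
$$
Let $j\to\infty$. By Lemma 1, $h_j\to\Pi_{V^\perp}g_Q(x)$. ∎

### A.3 Isolation

**Lemma 5.** *Let $x$ be $\sigma$-smooth and let $V$ be a fixed subspace of dimension at most $D$. For any mixtures $Q$ and $Q'$,*
$$
\mathbb E\|\Pi_V(g_Q-g_{Q'})\|\le6\sqrt{D(L+\sigma^{-2})\,\mathbb E|u_Q-u_{Q'}|}.
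$$

*Proof.* Let $\bar u=\max(u_Q,u_{Q'})$. Applying Equation 3 to both mixtures gives, for almost every $x$ and all $h$,
$$
\bar u(x+h)-\bar u(x)\ge-|u_Q-u_{Q'}|(x)+\max\{g_Q(x)\cdot h,\ g_{Q'}(x)\cdot h\}-L\|h\|^2.
$$
Take $h\sim\mathcal N(0,t^2\Pi_V)$ independently of $x$. The expectation of the maximum over $h$ is $t\|\Pi_V(g_Q-g_{Q'})\|/\sqrt{2\pi}$, and $\mathbb E\|h\|^2\le Dt^2$.

Adding $h$ raises the variance of the noise along $V$ from $\sigma^2$ to $\sigma^2+t^2$. The new noise density is everywhere at least $(1+t^2/\sigma^2)^{-D/2}$ times the old one. So the laws of $x+h$ and $x$ are within total variation distance $Dt^2/(2\sigma^2)$. As $0\le\bar u\le1$, this also bounds $\mathbb E[\bar u(x+h)-\bar u(x)]$. Consequently,
$$
\frac t{\sqrt{2\pi}}\,\mathbb E\|\Pi_V(g_Q-g_{Q'})\|\le\mathbb E|u_Q-u_{Q'}|+t^2D(L+\sigma^{-2}).
$$
Divide by $t$, optimise over $t>0$, and use $2\sqrt{2\pi}<6$. ∎

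### A.4 Combining the Mechanisms

Let $m=\lceil k^{1/4}\rceil\le k$. By Lemma 3, we can fix an $m$-mixture $Q'$ with $\mathbb E_x e_{Q,Q'}\le\delta_m$. Let $V$ be the span of its normals, so $\dim V\le ms$. The triangle inequality gives $\mathbb E e_{Q_k,Q'}\le\delta_k+\delta_m\le2\delta_m$.

Apply Lemma 4 to $Q$ and to $Q_k$. With Jensen's inequality, this gives
$$
\mathbb E\|\Pi_{V^\perp}(g_Q-g_{Q_k})\|\le\sqrt{8L\delta_m}+\sqrt{16L\delta_m}\le7\sqrt{L\delta_m}.
$$
Apply Lemma 5 conditional on $Q_k$. With Jensen's inequality and Lemma 3, this gives
$$
\mathbb E\|\Pi_V(g_Q-g_{Q_k})\|\le6\sqrt{ms(L+\sigma^{-2})\delta_k}.
$$
Since $L\le\kappa$ and $sL(L+\sigma^{-2})\le\kappa^2$, Equation 4 yields
$$
\mathbb E|a_Q-a_{Q_k}|\le\delta_k+6\kappa\sqrt{m\delta_k}+7\kappa\sqrt{\delta_m}.
$$
Both $m\delta_k$ and $\delta_m$ are at most $C\kappa^{2/3}k^{-1/12}$, and the theorem follows. ∎

## B Proof of Proposition 1

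The following construction is used again in Appendix D. An Agent has hidden credentials $\xi\in\{0,1\}^m$ and features
$$
x_0=-t,\qquad x_i=M(2\xi_i-1)+\sigma G_i\quad(1\le i\le m),
$$
where $t\sim\mathcal N(t_0,\sigma^2)$, $G$ and $\xi$ are independent. These features are $\sigma$-smooth. Given $\gamma>0$, choose $M$ so that, with probability at least $1-\gamma$, we have $(2\xi_i-1)x_i>1$ for all $i$. On this event no credential is worth faking.

Let the tree $f_i$ accept exactly when $z_0\ge0$ and $z_i\ge0$. Identify a mixture $Q$ of these trees with its vector of weights, and put $q=\xi\cdot Q$. On the event above, an Agent with $t>0$ either stays still or pays $t^2$ to reach $z_0=0$. So under the quadratic cost,
$$
a_Q(x)=q\,\mathbf 1[t^2<q]. \tag{7}
$$

With probability $1/2$, let the Agent be *qualified*, meaning that $\xi$ is all ones. Otherwise let $\xi$ have exactly one zero, in a uniformly random position. Fix an interval $I$ and put $\rho=P(t\in I)$. If $t\in I$, the label is positive exactly when the Agent is qualified. Otherwise it is an independent fair coin.

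A mixture with at most $k$ components inspects at most $2k$ features. Under either cost, its acceptance probability depends only on those features. They have the same law for qualified and unqualified Agents unless the missing credential is among them, which has probability at most $2k/m$. Therefore
$$
R_k^*\ge\tfrac12-\rho k/m. \tag{8}
$$

*Parts 1 and 2.* Take $I=(\sqrt{1-1/m},1)$, and let $t_0$ be its midpoint. Its length is at least $1/(2m)$, so $\rho\ge C^{-1}\min\{1,1/(m\sigma)\}$. Let $Q$ be uniform on $f_1,\dots,f_m$. For $t\in I$, Equation 7 gives $a_Q=1$ for qualified Agents and $a_Q=0$ for the others. Hence $R^*\le(1-\rho)/2+\gamma$.

For Part 1, take $m=4k$ and $\gamma=\rho/8$. Equation 8 then gives a gap of at least $\rho/8$. For Part 2, take $m\ge k/\gamma$, and take $\sigma$ small enough that $\rho\ge1-2\gamma$.

*Part 3.* Take $\sigma=1$, $t_0=0$ and $I=(1/4,1/2)$, so that $\rho>0.09$. Let $b=1-1/(2m)$. Let $Q$ draw $i$ uniformly and $\theta$ uniformly from $[0,b]$, and accept when $z_0\ge-\theta$ and $z_i\ge0$.

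For $z_0\in[-b,0]$, the acceptance probability is $q(1+z_0/b)$, where $q=\frac1m\sum_i\xi_i$. Its slope exceeds one for qualified Agents and is below one for the others. When $t\in I$, qualified Agents therefore move to $z_0=0$ and obtain $a_Q=1$. The others stay still and obtain $a_Q\le3/4$. Thus $R^*\le\frac12-\rho/8+\gamma$. For large $m$ and small $\gamma$, Equation 8 gives a gap of at least $0.01$. ∎

## C Proof of Theorem 2

Take $k$ from Corollary 1. It is enough to achieve excess risk $C\alpha$ and then rescale $\alpha$.

Suppose the normals of $Q$ lie in a subspace $W$. Projecting a move onto $W$ preserves its acceptance probability and does not increase its quadratic cost. So $u_Q(x)$ and $a_Q(x)$ depend only on $\Pi_Wx$, and can be computed within $W$.

We use two results from Basu et al. (2006, Chapters 13 and 14).

- Consider a formula with two quantifier blocks, $\nu$ variables in total, and $m$ polynomials of degree at most two. It has a quantifier-free equivalent of size and degree $(2m)^{\nu^{O(1)}}$. This can be computed with that many arithmetic operations and evaluations of the formula's Boolean part.
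- Any $m$ polynomials of degree at most $\Delta$ in $\nu$ variables realise at most $(2m\Delta)^{O(\nu)}$ sign vectors. A point realising each can be found with that many operations.

**Lemma 6.** *Fix $\phi_1,\dots,\phi_k$ and a $D$-dimensional subspace $W$. Consider the $k$-mixtures with these maps and with normals in $W$, where any of the parameters may be prescribed. On $n$ points of $W$, the vector $(a_Q(x_i))_{i\le n}$ takes at most $(2n)^{\mathrm{poly}(k,s,D)}$ values. These values, and a mixture attaining each, can be listed in that time.*

*Proof.* The values of $p_Q$, and hence of $a_Q$, are multiples of $1/k$. We have $a_Q(x)\le j/k$ exactly when
$$
\forall\delta>0\ \forall v'\ \exists v:\quad p_Q(x+v)\le\tfrac jk\ \text{ and }\ p_Q(x+v)-\|v\|^2>p_Q(x+v')-\|v'\|^2-\delta .
$$
This formula involves only the $2ks$ tests at $x+v$ and $x+v'$, the sign of $\delta$, and $O(k)$ comparisons of $\|v\|^2-\|v'\|^2-\delta$ with multiples of $1/k$. All have degree at most two in $x,v,v',\delta$ and the at most $ks(D+1)$ parameters. Eliminate the quantifiers for each $j$, substitute the $n$ points, and enumerate the sign vectors of the resulting polynomials in the free parameters. ∎

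Suppose a family of mixtures produces at most $M$ such vectors on any $n$ points. By symmetrisation and Equation 5, the expected largest deviation between empirical and true risk is at most $C\sqrt{\log(2M)/n}$. By Markov's inequality, SERM is then within $\alpha$ of the best member of the family with probability $0.95$, provided
$$
n\ge C\alpha^{-2}\log(2M). \tag{9}
$$

**Case (i).** Enumerate the at most $N^k$ candidates. Evaluate each by Lemma 6, with all parameters prescribed and $W$ the span of its normals. Apply Equation 9 with $M=N^k$.

**Case (ii).** Enumerate the at most $|\Phi|^k(2d)^{ks}$ choices of maps and normals. For each, apply Lemma 6 with the thresholds free and $D\le ks$. This performs exact SERM over all $k$-mixtures, with $\log M\le\mathrm{poly}\cdot\log(|\Phi|dn)$. Equation 9 holds for some $n=\mathrm{poly}\cdot\log(|\Phi|d)$.

**Case (iii).** We will find a subspace of dimension $\mathrm{poly}$ that contains the normals of a near-optimal $k$-mixture. Let $\|\cdot\|_2$ be the $L^2$ norm under $\mathcal N(0,\sigma^2I)$. Write $a^{\le\ell}$ and $a^{>\ell}$ for the parts of a function $a$ of Hermite degree at most $\ell$ and above $\ell$. We first bound the high-degree part through noise sensitivity, following Klivans et al. (2008).

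**Lemma 7.** *Every $k$-mixture satisfies $\|a_Q^{>\ell}\|_2^2\le Ck\kappa\,\ell^{-1/8}$ for all $\ell\ge2$.*

*Proof.* Put $\tau=1/\ell$. Let $X_i=\sqrt{1-\tau}\,Z+\sqrt\tau Z_i$ for $i=1,2$, where $Z,Z_1,Z_2$ are independent $\mathcal N(0,\sigma^2I)$ vectors. We claim that
$$
\mathbb E|a_Q(X_1)-a_Q(X_2)|\le Ck\kappa\,\tau^{1/8}. \tag{10}
$$

Suppose first that $\sigma>\tau^{-1/4}$. Each test hyperplane passes within distance one of $X_1$ or $X_2$ with probability at most $2/\sigma$. It separates the two points with probability at most $C\sqrt\tau$. If none of these events occurs for any of the $ks$ tests, then $a_Q(X_1)=a_Q(X_2)$. This proves Equation 10 in this case.

Now suppose that $\sigma\le\tau^{-1/4}$, and let $W$ be the span of the normals. The function $u_Q$ is $2$-Lipschitz by Lemma 1, and depends only on $\Pi_Wx$. Hence
$$
\beta:=\mathbb E|u_Q(X_1)-u_Q(X_2)|\le\min\{1,\ 2\sigma\sqrt{2\tau ks}\}\le\min\{1,\ 3\sqrt{ks}\,\tau^{1/4}\}.
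$$
Conditional on $Z_1$ and $Z_2$, we are comparing two translates of $Q$ at the $(\sigma/\sqrt2)$-smooth point $\sqrt{1-\tau}\,Z$. The gradients of both utilities lie in $W$. Equation 4, Lemma 5 and Jensen's inequality bound the left side of Equation 10 by $\beta+6\sqrt{ks(1+2\sigma^{-2})\beta}\le Ck\kappa\tau^{1/8}$.

Finally, $0\le a_Q\le1$, and $X_1$ and $X_2$ have correlation $1-\tau$. The Hermite expansion gives
$$
\mathbb E|a_Q(X_1)-a_Q(X_2)|\ge\mathbb E(a_Q(X_1)-a_Q(X_2))^2\ge2\big(1-(1-\tau)^\ell\big)\|a_Q^{>\ell}\|_2^2\ge\|a_Q^{>\ell}\|_2^2.\qquad∎
$$

Choose $\ell=\mathrm{poly}$ so that $\|a_Q^{>\ell}\|_2\le\alpha$ for every $k$-mixture. This property is invariant under rescaling, so we now choose units in which $\sigma=1$.

Let $\bar y(x)=\mathbb E[y\mid x]$. Estimate each orthonormal Hermite coefficient of $\bar y$ of degree at most $\ell$ by its sample mean. There are at most $(d+1)^\ell$ coefficients, and each sampled term has variance at most one. From $20(d+1)^\ell/\alpha^2$ samples we obtain, with probability $0.95$, a polynomial $F$ of degree at most $\ell$ with $\|F-\bar y^{\le\ell}\|_2\le\alpha$. Then $\|F\|_2\le2$, and every $k$-mixture satisfies
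$$
|\mathbb E[ya_Q]-\mathbb E[Fa_Q]|\le2\alpha .
$$

The matrix $\Sigma=\mathbb E[\nabla F\nabla F^\top]$ can be computed from the coefficients of $F$, and has trace at most $\ell\|F\|_2^2\le4\ell$. Let $U$ be the span of its eigenvectors with eigenvalue above $\alpha^2/(ks)$, so $\dim U\le4\ell ks/\alpha^2$. Let $U'$ be any subspace of $U^\perp$ of dimension $\min\{ks,\dim U^\perp\}$.

Take any $k$-mixture $Q$. Let $W'$ be the projection onto $U^\perp$ of the span of its normals. For a subspace $S$, write $F_S=\mathbb E[F\mid\Pi_Sx]$. The Gaussian Poincaré inequality in the coordinates of $W'$, followed by Jensen's inequality, gives
$$
\|F_{U\oplus W'}-F_U\|_2^2\le\mathbb E\|\Pi_{W'}\nabla F\|^2=\operatorname{tr}(\Pi_{W'}\Sigma)\le\alpha^2.
$$
Since $a_Q$ depends only on $\Pi_{U\oplus W'}x$, we have $\mathbb E[Fa_Q]=\mathbb E[F_{U\oplus W'}a_Q]$. So for every $k$-mixture,
$$
|\mathbb E[ya_Q]-\mathbb E[F_Ua_Q]|\le3\alpha. \tag{11}
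$$

Choose an orthogonal map that fixes $U$ pointwise and sends $W'$ into $U'$, and apply it to the normals of $Q$. The family $\mathcal F(\Phi)$, the cost, the Gaussian measure and $F_U$ are all invariant under this map. Thus $\mathbb E[F_Ua_Q]$ is unchanged, and by Equation 11 the risk changes by at most $6\alpha$.

Some $k$-mixture with normals in $U\oplus U'$ therefore has risk at most $R^*+7\alpha$. Run SERM over these mixtures on a fresh sample, applying Lemma 6 to each of the $|\Phi|^k$ choices of maps. Equation 9 completes the proof. ∎

## D Proof of Theorem 3

We reduce from $r$-Clique. The reduction of Chen et al. (2006) shows that, under our hypothesis, this problem has no bounded-error algorithm running in time $h(r)\nu^{o(r)}$ on graphs with $\nu$ vertices, for any computable $h$. We encode it on a grid, as in Marx (2007), and then as a quadratic form on the simplex, in the spirit of Motzkin and Straus (1965). Finally, we realise that form as a strategic risk.

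**The grid.** Take an $r\times r$ grid with $K=r^2$ cells. A diagonal cell contains an item $(u,u)$ for each vertex $u$. Every other cell contains an item $(u,v)$ for each ordered pair of adjacent vertices. There are $N\le r^2\nu^2$ items.

A choice of one item per cell is *consistent* if neighbouring cells in a row agree on the first entry, and neighbouring cells in a column agree on the second. Such a choice exists exactly when the graph has an $r$-clique.

**The quadratic form.** Let $Q$ be a distribution on items. For neighbouring cells $S\sim S'$, let $Q(S,u)$ be the mass of the items in $S$ whose entry compared with $S'$ equals $u$. Define
$$
H(Q)=2\sum_SQ(S)^2-\sum_iQ_i^2+\sum_{S\sim S'}\sum_u\big(Q(S,u)-Q(S',u)\big)^2,
$$
where each neighbouring pair is counted once. Since $\sum_SQ(S)=1$,
$$
H(Q)-\frac1K=\sum_S\Big(Q(S)-\frac1K\Big)^2+\sum_S\Big(Q(S)^2-\sum_{i\in S}Q_i^2\Big)+\sum_{S\sim S'}\sum_u\big(Q(S,u)-Q(S',u)\big)^2 .
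$$
Every summand is non-negative. All of them vanish for the uniform distribution on a consistent choice.

Conversely, suppose $H(Q)-1/K<0.04/K^2$. The first sum gives $Q(S)>0.8/K$ for every cell. Let $i_S$ be the heaviest item in $S$. The second sum is at least $Q(S)(Q(S)-Q_{i_S})$, so $Q(S)-Q_{i_S}<0.05/K$ and $Q_{i_S}>0.75/K$. If $i_S$ and $i_{S'}$ disagreed for some neighbours, the third sum would exceed $(0.7/K)^2$. So the items $i_S$ are consistent, and there is an $r$-clique.

**Writing the form as an expectation.** Call $\sum_j(\chi_j\cdot Q)^2$ a *block form* if the vectors $\chi_j\in\{-1,0,1\}^N$ have disjoint supports. The neighbouring pairs of cells split into four matchings, each of which contributes one block form. Counting the first term of $H$ twice, $H$ is a signed sum of seven block forms.

A block form equals $\mathbb E(\chi\cdot Q)^2$, where $\chi=\sum_j\pm\chi_j$ has independent uniform signs. Write $\chi=\xi^+-\xi^-$, with $\xi^+$ and $\xi^-$ binary and disjointly supported. Then
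$$
(\chi\cdot Q)^2=2(\xi^+\cdot Q)^2+2(\xi^-\cdot Q)^2-\big((\xi^++\xi^-)\cdot Q\big)^2,
$$
which is a signed sum of five squares. Choose one of the seven forms and one of the five squares uniformly, and let $\zeta$ be the product of their signs. This samples, in polynomial time, a pair $(\xi,\zeta)\in\{0,1\}^N\times\{-1,1\}$ with
$$
\mathbb E[\zeta(\xi\cdot Q)^2]=H(Q)/35\quad\text{for all }Q.
$$

**The learning problem.** Use the features and trees $f_1,\dots,f_N$ from the start of Appendix B, with this $\xi$ and with $m=N$, $\sigma=1$ and $t_0=0$. Put $\alpha=\gamma=10^{-5}K^{-2}$, for which $M=O(\sqrt{\log(N/\gamma)})$ suffices. Draw the label so that
$$
\mathbb E[y\mid x,\xi,\zeta]=-\zeta\,t\,e^{(t^2-1)/2}\,\mathbf 1[0<t<1],
$$
which lies in $[-1,1]$. Let $q=\xi\cdot Q$. By Equation 7, up to an error of at most $\gamma$ for every $Q$,
$$
R(Q)-P(y=1)=\frac1{\sqrt{2\pi e}}\,\mathbb E\Big[\zeta q\int_0^{\sqrt q}t\,dt\Big]=\frac{H(Q)}{70\sqrt{2\pi e}}.
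$$

Run the learner on this distribution. Its samples can be generated to any requested precision, with polynomial overhead and negligible statistical error. Accept if its output satisfies $H(\hat Q)-1/K<0.04/K^2$.

Without an $r$-clique, we never accept. With one, $70\sqrt{2\pi e}<300$ shows that any mixture of excess risk at most $\alpha$ has
$$
H(\hat Q)-1/K\le300(\alpha+2\gamma)<0.04/K^2,
$$
so we accept with probability above $2/3$. Since $\alpha^{-1/4}=\Theta(r)$, a learner running in time $h(\alpha)N^{o(\alpha^{-1/4})}$ would decide $r$-Clique in time $h'(r)\nu^{o(r)}$ for a computable $h'$. This contradicts the hypothesis. ∎
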